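\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tq}{\tilde{q}}
\newcommand{\tsigma}{\tilde{\sigma}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{Private and Federated Stochastic Convex Optimization:\\ A Short Proof via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

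\begin{abstract}
Reshef and Levy showed that a noisy, federated version of $\mu^2$-SGD attains the optimal population loss under Differential Privacy (DP) in one pass over the data, with either a trusted or an untrusted server.
We give a short, self-contained proof of this theorem for the same algorithms and parameters, with smaller constants.
The proof treats the averaging step as a Frank--Wolfe step.
Adding the resulting inequality to the optimality condition of the projection cancels the true gradient, and what remains telescopes.
The argument needs no online-to-batch conversion, no self-bounding inequality for gradients, and no upper limit on the learning rate.
\end{abstract}

\section{Introduction}
In Federated Learning (FL), several machines train one model while each keeps its own data \citep{mcmahan}.
Their messages may still reveal that data, and Differential Privacy (DP) is the standard way to limit the leakage \citep{dwork}.
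The cost of privacy depends on whether the server that coordinates the machines is trusted.

Consider this problem for Stochastic Convex Optimization (SCO) in dimension $d$, with $M$ machines, $T$ samples per machine and privacy level $\rho$.
\citet{rl24} proved that their algorithm DP-$\mu^2$-FL has excess loss $O\big(\frac{1}{\sqrt{TM}}+\frac{\sqrt d}{\rho T\sqrt M}\big)$ with an untrusted server, and $O\big(\frac{1}{\sqrt{TM}}+\frac{\sqrt d}{\rho TM}\big)$ with a trusted one.
It computes two gradients per sample, and the data distributions may differ between machines.

The main work in their proof is the convergence analysis.
It converts excess loss to regret, splits the regret into three sums, and bounds one of these sums by the excess losses of all rounds.
This yields an implicit system of inequalities, which is solved under a restriction on the learning rate.
We replace these steps by a bound on the one-round increase of a potential.
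Our contributions:
\begin{itemize}
\item \textbf{One Potential.} Two elementary inequalities give a convergence bound for every learning rate (Lemma~\ref{lem:pot}). They use convexity and smoothness only on the feasible set.
\item \textbf{Untrusted Server.} We recover Theorem~5.2 of \citet{rl24} in full, with the privacy and statistical terms halved (Theorem~\ref{thm:untrust}).
\item \textbf{Trusted Server.} The same lemma gives their Theorem~6.2, with the same improvement (Theorem~\ref{thm:trust}).
\end{itemize}

\noindent\textbf{Remark.}
The new part of this paper is the convergence argument.
The algorithms are due to Reshef and Levy, and the sensitivity, variance and privacy estimates are known.
We include short proofs of these estimates, so that no step relies on a cited result.

\subsection*{Related Work}
\paragraph{SCO and FL with DP guarantees.}
Optimal federated rates were obtained by \citet{lowy} and \citet{gao} with a super-linear number of gradient computations.
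For one machine, \citet{ztc} combined averaged queries with recursive gradient estimates, using tree aggregation at the price of a logarithmic factor.
Their analysis starts from the anytime online-to-batch conversion of \citet{anytime}, as do those of \citet{mu2} and \citet{rl24}.
\citet{cgt} study a related accelerated method, and \citet{rl25} treat partial participation.
Both use correlated noise, which we do not consider.

\paragraph{Frank--Wolfe and momentum methods.}
Our first inequality is the usual one-step estimate for the Frank--Wolfe method \citep{fw,jaggi}.
It has been combined with recursive gradient estimates by \citet{sfw} and, under privacy, by \citet{bgn}, for algorithms that use linear minimization in place of projection.
The closest idea to ours appears in \citet{wa} and \citet[Section~4.5.1]{wal}.
They analyze the deterministic Heavy Ball method through a game in which each gradient is paired with the iterate computed \emph{from} it, and we use the same pairing.
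Potentials that add a weighted loss to a squared distance are classical; see \citet{bg} and \citet{dg}.
Absorbing noise into the negative term of the projection inequality is also standard \citep{lan}, and \citet{rl24} use it too.

\section{Preliminaries}\label{sec:prelim}

\subsection{Federated Convex Loss Minimization}\label{sec:assume}
Machine $i\in[M]:=\{1,\dots,M\}$ holds samples $z_{1,i},\dots,z_{T,i}\in\Z_i$ and has a loss $f_i(x;z)$, where $x$ lies in a compact convex set $\K\subset\reals^d$.
Privacy statements concern arbitrary samples.
In statements about gradient error or excess loss, all samples are independent and $z_{t,i}\sim\D_i$.
We write
\[
f_i(x):=\E_{z\sim\D_i}f_i(x;z),\qquad f:=\frac1M\sum_{i=1}^Mf_i,\qquad \R(x):=\E f(x)-f(x^*),
\]
where $x^*$ minimizes $f$ over $\K$.

\paragraph{Assumptions.}
These are the assumptions of \citet{rl24}.
Put $e_i(x;z):=\nabla f_i(x;z)-\nabla f_i(x)$.
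For all $x,y\in\K$, $i\in[M]$ and $z\in\Z_i$:
\\\textbf{Diameter:} $\norm{x-y}\le D$.
\\\textbf{Convexity and Lipschitz bound:} $f_i(\cdot;z)$ is convex and $\norm{\nabla f_i(x;z)}\le G$.
\\\textbf{Smoothness:} $\norm{\nabla f_i(x;z)-\nabla f_i(y;z)}\le L\norm{x-y}$.
\\\textbf{Variance:} for $z\sim\D_i$, $\E\norm{e_i(x;z)}^2\le\sigma^2$ and $\E\norm{e_i(x;z)-e_i(y;z)}^2\le\sigma_L^2\norm{x-y}^2$.

Convexity, and integration of $\nabla f$ along the segment from $x$ to $y$, give
\begin{equation}\label{eq:basic}
0\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac L2\norm{y-x}^2,\qquad x,y\in\K.
\end{equation}
\textbf{Notations:} $\Pi_\K$ is the Euclidean projection onto $\K$, and
\[
G^*:=\norm{\nabla f(x^*)},\qquad S:=G+2LD,\qquad \tsigma:=\sigma+2\sigma_LD.
\]

\subsection{Differential Privacy}
For $\alpha>1$, the R\'enyi divergence of laws $P\ll P'$ is $\mathbb D_\alpha(P\|P'):=\frac1{\alpha-1}\log\E_{P'}[(dP/dP')^\alpha]$.
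The case $\alpha=1$ is the limit as $\alpha\downarrow1$.

\begin{definition}[\citealp{mironov}]
A randomized output is $(\alpha,\epsilon)$-RDP if its laws $P,P'$ under any two datasets that differ in one sample satisfy $\mathbb D_\alpha(P\|P')\le\epsilon$.
\end{definition}

The next lemma combines the standard Gaussian, composition and post-processing bounds \citep{mironov}.

\begin{lemma}\label{lem:gauss}
Let $P,P'$ be laws of a sequence $U_1,\dots,U_n\in\reals^d$.
Suppose that, given $U_{<k}$, the law of $U_k$ is $\N(m_k(U_{<k}),\nu_k^2I)$ under $P$ and $\N(m'_k(U_{<k}),\nu_k^2I)$ under $P'$, and that $\norm{m_k-m'_k}\le\delta_k$ everywhere.
Then for all $\alpha\ge1$,
\[
\mathbb D_\alpha(P\|P')\le\frac\alpha2\sum_{k=1}^n\frac{\delta_k^2}{\nu_k^2}.
\]
The same bound holds for the two laws of any function of the sequence.
\end{lemma}
The proof is in Appendix~\ref{app:gauss}.

\section{The Algorithm Mechanisms}\label{sec:alg}
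We recall Algorithms~1 and~2 of \citet{rl24}, with their weights $\alpha_t=t$ and $\beta_t=1/t$ substituted.

\subsection{$\mu^2$-SGD}
Fix a starting point $x_0=x_1=w_1\in\K$, and let $d_{0,i}=0$.
In round $t\in[T]$, machine $i$ updates the corrected momentum \citep{storm}
\[
d_{t,i}=\nabla f_i(x_t;z_{t,i})+\big(1-\tfrac1t\big)\big(d_{t-1,i}-\nabla f_i(x_{t-1};z_{t,i})\big).
\]
Multiplying by $t$ shows that $q_{t,i}:=td_{t,i}$ is a running sum:
\begin{equation}\label{eq:q}
q_{t,i}=\sum_{\tau=1}^ts_{\tau,i},\qquad
s_{t,i}:=\nabla f_i(x_t;z_{t,i})+(t-1)\big(\nabla f_i(x_t;z_{t,i})-\nabla f_i(x_{t-1};z_{t,i})\big).
\end{equation}
The server obtains a noisy version $\tq_t=q_t+Y_t$ of $q_t:=\frac1M\sum_iq_{t,i}$, and sets
\begin{equation}\label{eq:update}
w_{t+1}=\Pi_\K(w_t-\eta\tq_t),\qquad x_{t+1}=x_t+\frac2{t+2}(w_{t+1}-x_t).
\end{equation}
The output is $x_T$.

\subsection{Noise Injection}
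All Gaussian vectors below are independent of each other and of the samples.
\\\textbf{Untrusted server:} machine $i$ sends $\tq_{t,i}=q_{t,i}+Y_{t,i}$ with $Y_{t,i}\sim\N(0,\sigma_{t,i}^2I)$. The server averages these messages, so $Y_t=\frac1M\sum_iY_{t,i}$.
\\\textbf{Trusted server:} machine $i$ sends $q_{t,i}$, and the server draws $Y_t\sim\N(0,\sigma_t^2I)$.

\section{A Single Potential for Noisy-$\mu^2$-SGD}\label{sec:analysis}
The two lemmas of this section hold for both kinds of server, under the assumptions of Section~\ref{sec:assume}.

\subsection{Gradient Error \& Sensitivity Analysis}
Let $\eps_t:=q_t-t\nabla f(x_t)$.
The following estimates are those of \citet{rl24}; see also \citet{ztc} and \citet{mu2}.

\begin{lemma}\label{lem:est}
Whatever vectors $\tq_t$ are used in \eqref{eq:update}, we have $\norm{s_{t,i}}\le S$.
Moreover, both algorithms satisfy $\E\norm{\eps_t}^2\le\tsigma^2t/M$.
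\end{lemma}
The proof is in Appendix~\ref{app:est}.

\subsection{Potential Analysis}
Define
\[
\Delta_t:=f(x_t)-f(x^*),\qquad \Phi_t:=t^2\Delta_t+\frac1\eta\norm{w_t-x^*}^2 .
\]
Bounding $\Phi_{t+1}-\Phi_t$ gives our key lemma.

\begin{lemma}\label{lem:pot}
If $\E\norm{Y_t}^2\le V$ for all $t$, then for every $\eta>0$,
\[
\R(x_T)\le\frac{G^*D+\frac52LD^2}{T}+\frac{D^2}{\eta T^2}+\frac{\eta V}{T}+\frac{2D\tsigma}{\sqrt{TM}}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:pot}.

\paragraph{Comparison to the regret analysis.}
The anytime conversion produces the term $\ip{t\nabla f(x_t)}{w_t-x^*}$, whereas the optimality condition of the projection controls an inner product with $w_{t+1}-x^*$.
To bridge this gap, \citet[Appendix~E]{rl24} subtract $\nabla f(x^*)$ and sum its contribution by parts.
They then apply the inequality $\norm{\nabla f(x_t)-\nabla f(x^*)}^2\le2L\Delta_t$ (their Lemma~A.6), and solve the resulting system using $\eta\le1/(4LT)$ (their Lemma~A.7).
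We expand $f(x_{t+1})$ around $x_t$.
This costs $O(LD^2)$ in the potential per round and produces $w_{t+1}$ directly, so neither the conversion nor any of these steps is needed.

There is one further benefit.
The proof of their Lemma~A.6 extends a convex $L$-smooth function from $\K$ to $\reals^d$, and an extension with both properties need not exist \citep{drori}.
We evaluate $f$ only on $\K$.

\section{Untrusted Server}
Here the server sees the messages $\tq_{t,i}$, so they must be private.

\subsection{Privacy Guarantees}
\begin{theorem}\label{thm:privU}
For every $\eta>0$ and $\alpha\ge1$, the whole transcript $\{\tq_{t,j}\}_{t\in[T],j\in[M]}$, and any function of it, is $(\alpha,\alpha\rho_i^2/2)$-RDP with respect to the data of machine $i$, where $\rho_i^2=4S^2\sum_{t=1}^T\sigma_{t,i}^{-2}$.
\end{theorem}
Appendix~\ref{app:priv} gives the full proof.
\begin{proof}[Proof Sketch]
Once the earlier messages are fixed, a sample enters only one summand of \eqref{eq:q}.
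So Lemma~\ref{lem:gauss} applies with shifts of at most $2S$.
\end{proof}

\subsection{Convergence Guarantees}
\begin{theorem}\label{thm:untrust}
Under the assumptions of Section~\ref{sec:assume}, let $T\in\mathbb N$, $\rho>0$ and $x_1\in\K$.
Run the untrusted-server algorithm with
\[
\sigma_{t,i}^2=\frac{4S^2T}{\rho^2},\qquad\eta=\min\Big\{\frac{\rho D\sqrt M}{2ST\sqrt d},\frac1{4LT}\Big\}.
\]
Then $\{\tq_{t,i}\}_{t\in[T],i\in[M]}$ is $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$.
For independent samples $z_{t,i}\sim\D_i$,
\[
\R(x_T)\le D\left(\frac{G^*+\frac{13}2LD}{T}+\frac{4S\sqrt d}{\rho T\sqrt M}+\frac{2\tsigma}{\sqrt{TM}}\right).
\]
\end{theorem}
Term by term, this is at most the bound $4D\big(\frac{G^*+2LD}T+\frac{2S\sqrt d}{\rho T\sqrt M}+\frac{\tsigma}{\sqrt{TM}}\big)$ of \citet{rl24}.
Appendix~\ref{app:conv} gives the full proof.
\begin{proof}[Proof Sketch]
Apply Theorem~\ref{thm:privU}, and Lemma~\ref{lem:pot} with $V=4S^2Td/(\rho^2M)$.
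\end{proof}

\section{Trusted Server}
Here only the sequences produced by the server must be private.

\subsection{Privacy Guarantees}
\begin{theorem}\label{thm:privT}
For every $\eta>0$ and $\alpha\ge1$, the sequence $\{(x_t,\tq_t)\}_{t\in[T]}$, and any function of it, is $(\alpha,\alpha\rho^2/2)$-RDP, where $\rho^2=\frac{4S^2}{M^2}\sum_{t=1}^T\sigma_t^{-2}$.
\end{theorem}
Appendix~\ref{app:priv} gives the full proof.
\begin{proof}[Proof Sketch]
Averaging before the noise is added reduces each shift to $2S/M$.
\end{proof}

\subsection{Convergence Guarantees}
\begin{theorem}\label{thm:trust}
In the setting of Theorem~\ref{thm:untrust}, run the trusted-server algorithm with
\[
\sigma_t^2=\frac{4S^2T}{\rho^2M^2},\qquad\eta=\min\Big\{\frac{\rho DM}{2ST\sqrt d},\frac1{4LT}\Big\}.
\]
Then $\{(x_t,\tq_t)\}_{t\in[T]}$ is $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha\ge1$.
For independent samples $z_{t,i}\sim\D_i$,
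\[
\R(x_T)\le D\left(\frac{G^*+\frac{13}2LD}{T}+\frac{4S\sqrt d}{\rho TM}+\frac{2\tsigma}{\sqrt{TM}}\right).
\]
\end{theorem}
This implies their bound $4D\big(\frac{G^*+2LD}T+\frac{2S\sqrt d}{\rho TM}+\frac{\tsigma}{\sqrt{TM}}\big)$.
Appendix~\ref{app:conv} gives the full proof.
\begin{proof}[Proof Sketch]
Apply Theorem~\ref{thm:privT}, and Lemma~\ref{lem:pot} with $V=4S^2Td/(\rho^2M^2)$.
\end{proof}

\section{Conclusion}
In both trust models, the convergence of DP-$\mu^2$-FL follows from adding a Frank--Wolfe inequality to a projection inequality.
The proof also shows that the cap $\eta\le1/(4LT)$ is unnecessary: without it, both bounds hold with $\frac52$ in place of $\frac{13}2$.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
It suffices to treat $\alpha>1$.
Let $\varphi_{m,\nu}$ be the density of $\N(m,\nu^2I)$.
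Completing the square gives
\[
\varphi_{m,\nu}^{\alpha}\,\varphi_{m',\nu}^{1-\alpha}
=\exp\Big(\frac{\alpha(\alpha-1)\norm{m-m'}^2}{2\nu^2}\Big)\,\varphi_{\alpha m+(1-\alpha)m',\,\nu}.
\]
Put $\bar m_k:=\alpha m_k+(1-\alpha)m_k'$.
Multiplying over $k$, the densities $p,p'$ of $P,P'$ satisfy
\[
p(u)^\alpha p'(u)^{1-\alpha}\le\exp\Big(\frac{\alpha(\alpha-1)}2\sum_k\frac{\delta_k^2}{\nu_k^2}\Big)\prod_k\varphi_{\bar m_k(u_{<k}),\,\nu_k}(u_k).
\]
The last product integrates to $1$ (integrate $u_n$ first, then $u_{n-1}$, and so on), which proves the bound.
A function $h(U)$ has likelihood ratio $\E_{P'}[p(U)/p'(U)\mid h(U)]$, so by Jensen's inequality its divergence is no larger.
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
By \eqref{eq:update}, all $w_t$ and $x_t$ lie in $\K$, and $(t-1)\norm{x_t-x_{t-1}}\le2D$.
Hence \eqref{eq:q} gives $\norm{s_{t,i}}\le G+2LD=S$.

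For the second claim, let
\begin{align*}
\xi_{t,i}&:=s_{t,i}-\big[t\nabla f_i(x_t)-(t-1)\nabla f_i(x_{t-1})\big]\\
&\phantom{:}=e_i(x_t;z_{t,i})+(t-1)\big(e_i(x_t;z_{t,i})-e_i(x_{t-1};z_{t,i})\big).
\end{align*}
The square bracket telescopes, so $\eps_t=\frac1M\sum_{\tau\le t}\sum_i\xi_{\tau,i}$.
Order the pairs $(\tau,i)$ lexicographically.
Condition on the samples that precede $z_{\tau,i}$ and on the noise of the rounds before $\tau$.
This fixes $x_\tau$, $x_{\tau-1}$ and all preceding $\xi$'s, while $z_{\tau,i}$ still has law $\D_i$.
Thus $\xi_{\tau,i}$ has conditional mean zero.
By the triangle inequality, its conditional $L^2$ norm is at most $\sigma+2\sigma_LD=\tsigma$.
The $Mt$ summands are therefore orthogonal in $L^2$, and $\E\norm{\eps_t}^2\le Mt\,\tsigma^2/M^2$.
\qed

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
Taking $x=x^*$ in \eqref{eq:basic} shows that $\Delta_t\le B:=G^*D+\frac12LD^2$ for all $t$.

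\medskip\noindent\textbf{The averaging step.}
Let $\gamma=2/(t+2)$, so that $x_{t+1}-x_t=\gamma(w_{t+1}-x_t)$.
Use the upper bound in \eqref{eq:basic}, and then the lower bound in the form $\ip{\nabla f(x_t)}{x^*-x_t}\le-\Delta_t$:
\begin{align*}
\Delta_{t+1}&\le\Delta_t+\gamma\ip{\nabla f(x_t)}{w_{t+1}-x_t}+\tfrac12\gamma^2LD^2\\
&\le(1-\gamma)\Delta_t+\gamma\ip{\nabla f(x_t)}{w_{t+1}-x^*}+\tfrac12\gamma^2LD^2.
\end{align*}
Multiply by $t(t+2)=(t+1)^2-1$ and add $\Delta_{t+1}\le B$:
\begin{equation}\label{eq:fw}
(t+1)^2\Delta_{t+1}-t^2\Delta_t\le2\ip{t\nabla f(x_t)}{w_{t+1}-x^*}+B+2LD^2.
\end{equation}

\noindent\textbf{The projection step.}
The optimality condition $\ip{w_t-\eta\tq_t-w_{t+1}}{x^*-w_{t+1}}\le0$ rearranges to
\begin{equation}\label{eq:proj}
\tfrac1\eta\norm{w_{t+1}-x^*}^2-\tfrac1\eta\norm{w_t-x^*}^2\le-2\ip{\tq_t}{w_{t+1}-x^*}-\tfrac1\eta\norm{w_{t+1}-w_t}^2.
\end{equation}

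\noindent\textbf{Their sum.}
Since $\tq_t=t\nabla f(x_t)+\eps_t+Y_t$, the gradient cancels when we add \eqref{eq:fw} and \eqref{eq:proj}:
\begin{align*}
\Phi_{t+1}-\Phi_t&\le B+2LD^2-2\ip{\eps_t+Y_t}{w_{t+1}-x^*}-\tfrac1\eta\norm{w_{t+1}-w_t}^2\\
&\le B+2LD^2+2D\norm{\eps_t}+\eta\norm{Y_t}^2-2\ip{Y_t}{w_t-x^*}.
\end{align*}
The second line uses $\norm{w_{t+1}-x^*}\le D$ and $-2\ip{Y_t}{w_{t+1}-w_t}\le\eta\norm{Y_t}^2+\frac1\eta\norm{w_{t+1}-w_t}^2$.
The term $\ip{Y_t}{w_t-x^*}$ has mean zero, because $Y_t$ is centered and independent of $w_t$.
Also, $\E\norm{\eps_t}\le\tsigma\sqrt{T/M}$ by Lemma~\ref{lem:est}.
Summing over $t<T$ and using $\Phi_1\le B+D^2/\eta$, we get
\[
T^2\R(x_T)\le\E\Phi_T\le\frac{D^2}\eta+T\Big(B+2LD^2+\eta V+2D\tsigma\sqrt{T/M}\Big).
\]
Dividing by $T^2$ proves the lemma.
\qed

\section{Proof of Privacy}\label{app:priv}
\begin{proof}[Proof of Theorems~\ref{thm:privU} and~\ref{thm:privT}]
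Let two datasets differ only in $z_{\tau,i}$.
List the noisy vectors in order: the $\tq_{t,j}$ lexicographically for the untrusted server, and the $\tq_t$ for the trusted one.
Consider a vector of round $t$, and fix the values of all earlier vectors.
By \eqref{eq:update}, these values determine $x_1,\dots,x_t$ in the same way for both datasets.
So the summands in \eqref{eq:q} agree for the two datasets, except for $s_{\tau,i}$, which changes by at most $2S$ by Lemma~\ref{lem:est}.

For the untrusted server, $\tq_{t,j}$ has conditional law $\N(q_{t,j},\sigma_{t,j}^2I)$.
Its mean changes by at most $2S$ if $j=i$, and does not change otherwise.
For the trusted server, $\tq_t$ has conditional law $\N(q_t,\sigma_t^2I)$, and its mean changes by at most $2S/M$.
Since the queries are functions of the noisy vectors, Lemma~\ref{lem:gauss} gives both theorems.
\end{proof}

\section{Proof of Convergence}\label{app:conv}
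\begin{proof}[Proof of Theorems~\ref{thm:untrust} and~\ref{thm:trust}]
Substituting the stated variances into Theorems~\ref{thm:privU} and~\ref{thm:privT} gives the privacy claims.
Let $\kappa=\sqrt M$ for the untrusted server and $\kappa=M$ for the trusted one.
In both cases,
\[
\E\norm{Y_t}^2=V:=\frac{4S^2Td}{\rho^2\kappa^2},\qquad\eta=\min\Big\{\frac D{\sqrt{TV}},\frac1{4LT}\Big\}.
\]
Using $1/\eta\le\sqrt{TV}/D+4LT$ and $\eta\le D/\sqrt{TV}$, we obtain
\[
\frac{D^2}{\eta T^2}+\frac{\eta V}T\le\frac{4LD^2}T+\frac{2D\sqrt{TV}}{T^2}=\frac{4LD^2}T+\frac{4DS\sqrt d}{\rho T\kappa}.
\]
Inserting this into Lemma~\ref{lem:pot} gives both bounds.
With $\eta=D/\sqrt{TV}$, the term $4LD^2/T$ is absent.
\end{proof}

\end{document}
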